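# Sharp error exponents for Wasserstein sensitivity and gradient attacks on infinitely wide random ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, He, Jiang and Obłój approximate the worst-case loss of a network over a Wasserstein ball of radius $\delta$ in two ways, by a sensitivity formula and by a gradient attack. Both have error $o(\delta)$. We determine how far these errors can be improved for infinitely wide random ReLU networks of any fixed depth. We take the margin loss, a test set of fixed size, input dimension $n\ge\delta^{-2}$ and Wasserstein order $1<p\le\infty$. All rates hold in expectation and up to logarithmic factors.

For fixed $k$, the best attack that uses $k$ rounds of value and gradient queries, polylogarithmically many in total, misses the worst-case loss by $\delta^{3-2^{1-k}}$ under $l_2$ perturbations and by $\delta^{(7-4^{1-k})/3}$ under $l_\infty$ perturbations. The lower bounds hold for all algorithms, regardless of running time. The matching attacks use one query per image per round. The sensitivity formula does better than all of these attacks. Its bias is at most $\delta^3$ for $l_2$ and $\delta^{7/3}$ for $l_\infty$, and it has exactly this order if $p=\infty$ or $n\ge\delta^{-5}$.

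## 1 Introduction

Robustness is a worst-case property, and worst cases can rarely be computed. In practice one either predicts the worst case from local information or searches for it. Both leave an error that is hard to measure, since the true answer is unavailable.

For adversarial attacks on neural networks, Bai et al. (2023) derive both approaches from Wasserstein distributionally robust optimization (W-DRO). Let $V(\delta)$ be the largest expected loss within Wasserstein distance $\delta$ of the data. For a Lipschitz loss $J$, their Theorem 4.1 gives
$$V(\delta)=V(0)+\delta\Upsilon+o(\delta),\qquad V(\delta)=\mathbf E_{Q_\delta}[J]+o(\delta).\tag{1}$$
Here $\Upsilon$ is a norm of the input gradient, and $Q_\delta$ is produced by a one-step attack, W-FGSM. Both approximations enter their estimate of adversarial accuracy. Their Appendix E proposes the multistep attack W-PGD as a slower but more accurate replacement. We ask how large the two remainders in (1) are, and how much each further gradient step can gain.

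We answer these questions for infinitely wide ReLU networks with Gaussian weights, in the setting stated in the abstract. Our contributions are as follows. **1)** We bound the bias of the sensitivity formula by $\delta^3$ for $l_2$ and $\delta^{7/3}$ for $l_\infty$, up to logarithms. These exponents are exact when $p=\infty$ or $n\ge\delta^{-5}$. In particular, there is no second-order term. **2)** We prove a lower bound on the error of every attack with $k$ rounds of value and gradient queries. Its exponent increases with $k$ but never reaches that of the formula. **3)** We give attacks that attain this exponent for every $k$ and both norms.

Table 1 lists the exponents. On these networks, one gradient per image predicts the expected adversarial loss more accurately than any fixed number of gradients can realize it.

| | 1 round | 2 rounds | 3 rounds | $k$ rounds | Formula $V(0)+\delta\Upsilon$ |
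|---|---|---|---|---|---|
| $l_2$ | $2$ | $5/2$ | $11/4$ | $3-2^{1-k}$ | $3$ |
| $l_\infty$ | $2$ | $9/4$ | $37/16$ | $(7-4^{1-k})/3$ | $7/3$ |

*Table 1: Exponent of $\delta$ in the expected error of the best attack and of the formula, under the hypotheses of Corollary 5.3 and Theorem 4.1.*

## 2 Related Work

**W-DRO Sensitivity.** Expansion (1) rests on Bartl et al. (2021). Gao et al. (2024) bound its remainder under smoothness or piecewise smoothness conditions, and Sauldubois (2026) obtains higher-order expansions from higher derivatives. The gradient of an infinitely wide ReLU network is as rough as a Brownian path, so these results do not apply. A Taylor estimate gives only a remainder of about $\delta^{3/2}$.

**Adversarial Attacks.** W-FGSM and W-PGD extend FGSM (Goodfellow et al., 2015) and PGD (Madry et al., 2018). Le et al. (2025) and Yam and Lau (2026) obtain stronger distributional attacks by optimizing the allocation of the budget among candidate perturbations. Our lower bound concerns the search for the perturbations, and it holds for every allocation.

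**Random Networks.** A gradient attack flips the sign of a random network (Daniely and Schacham, 2020), and one step suffices (Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2022; Daniely and Mehalel, 2026). De Palma et al. (2021) bound the distance to the decision boundary in the Gaussian limit. These works identify the scale at which attacks succeed. We study the gap between an attack and the optimum. Winer and Hanin (2025) treat random networks as Hamiltonians, a viewpoint we share.

**Optimization of Random Functions.** Benning and Döring (2026) show that gradient span algorithms make deterministic progress on high-dimensional Gaussian fields. For spin glasses, Sellke (2021) gives algorithms in an external field, and Huang and Sellke (2021) identify the value reachable by Lipschitz algorithms. Lower bounds on adaptive rounds are usually proved on specially built functions (Nemirovski, 1994; Zhou et al., 2025). We are not aware of earlier round-by-round rates for attacks on random networks.

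Several of our tools are classical. They are local nondeterminism (Pitt, 1978), first-moment counts of metastable states (Bray and Moore, 1980) and Gaussian interpolation (Guerra and Toninelli, 2002). The lower bound in Theorem 4.1 adapts the observation of Sherrington and Kirkpatrick (1975) that the replica-symmetric solution has negative entropy at low temperature.

## 3 Preliminaries

**Norms.** For $u,v\in\mathbb R^n$ put
$$\langle u,v\rangle=\tfrac1n\textstyle\sum_ju_jv_j,\qquad |u|=\langle u,u\rangle^{1/2},\qquad |u|_1=\tfrac1n\sum_j|u_j|.$$
The threat norm is $\|u\|=|u|$ in the $l_2$ case and $\|u\|=\max_j|u_j|$ in the $l_\infty$ case, so budgets are measured per pixel. The dual norm $\|\cdot\|_*$ is $|\cdot|$ or $|\cdot|_1$, respectively. Distances between points always refer to $|\cdot|$.

**Random Network.** Consider a fully connected ReLU network with $D\ge1$ hidden layers and one output. The first layer has $N(0,1/n)$ weights and $N(0,1)$ biases. Later layers have $N(0,2/\text{width})$ weights and no biases. Its infinite-width limit (Cho and Saul, 2009; Lee et al., 2018) is the centered Gaussian field $F$ with
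$$\mathbb E\,F(x)F(x')=\sqrt{(1+|x|^2)(1+|x'|^2)}\;\kappa^{\circ D}(\cos\vartheta),\qquad \kappa(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi}.\tag{2}$$
Here $\vartheta$ is the angle between $\tilde x=(x/\sqrt n,1)$ and $\tilde x'$ in $\mathbb R^{n+1}$. It satisfies $\vartheta\le|x-x'|$. We take (2) as the definition of the network.

Let $f=F/\sqrt n$, and let $g=n\nabla f$ be its gradient with respect to $\langle\cdot,\cdot\rangle$. The loss is the margin loss $J(x,y)=-yf(x)$, where $y\in\{\pm1\}$. It is almost surely Lipschitz in $x$ (Lemma A.2).

**Wasserstein Threat Models.** Let $P$ be the empirical measure of $M$ labelled images $(x_i,y_i)\in[0,1]^n\times\{\pm1\}$, chosen independently of $F$. Fix $1<p\le\infty$ with conjugate index $q$. The ball $\mathcal B_\delta(P)$ consists of the laws of $(x+h,y)$, where $(x,y)\sim P$ and the possibly random perturbation satisfies $\mathbf E\|h\|^p\le\delta^p$. For $p=\infty$ the constraint is $\|h\|\le\delta$, which is the pointwise threat model. Perturbed images are not clipped. We set
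$$V(\delta)=\sup_{Q\in\mathcal B_\delta(P)}\mathbf E_Q[J],\qquad \Upsilon=\big(\mathbf E_P\|g(x)\|_*^q\big)^{1/q}.$$

The symbol $\mathbb E$ averages over the network and any randomness of the attack. We write $\Lambda=\log(1/\delta)$. Positive constants $c,C$ may change between occurrences and depend only on $D$ and $p$.

## 4 Wasserstein Sensitivity: the order of the remainder

**Exponents.** Put $\gamma=1/2$ for $l_2$ and $\gamma=1/4$ for $l_\infty$. The exponents in Table 1 are
$$\alpha_k=2+\gamma+\dots+\gamma^{k-1},\qquad \alpha_\infty=2+\frac{\gamma}{1-\gamma}.$$

**Assumption 4.1.** We have $n\ge\delta^{-2}$ and $\delta\le\delta_0$, where $\delta_0>0$ is a small constant depending only on $D$ and $p$.

The first condition says that the budget is at least $n^{-1/2}$, the scale at which attacks begin to change the predictions of a random network.

**Accuracy of the Formula.** Write $R(\delta)=V(0)+\delta\Upsilon-V(\delta)$ for the error of the sensitivity formula.

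**Theorem 4.1.** *For all $n$ and $\delta>0$, we have $\mathbb E[V(\delta)-V(0)]\le\delta(\mathbb E\Upsilon^q)^{1/q}$. Under Assumption 4.1, the following also hold.*

*(i) $|\mathbb ER(\delta)|\le C\Lambda\delta^{\alpha_\infty}$.*

*(ii) If $p=\infty$ or $n\ge\delta^{-5}$, then $\mathbb ER(\delta)\ge c\Lambda^{-2}\delta^{\alpha_\infty}$.*

*(iii) If $n\ge\delta^{-5}$, then $\mathbb E|R(\delta)|\le C\Lambda\delta^{\alpha_\infty}$.*

The proof is in Appendix C. It relies on the following description of the loss near its maximum, which is proved in Appendix B and also underlies Section 5. Fix one image $(x,y)$ and put
$$\varphi(h)=J(x+h,y)-J(x,y),\qquad K=\{h:\|h\|\le\delta\}.$$
Let $H$ be the set of extreme points of $K$, that is, a sphere or the vertex set $\{\pm\delta\}^n$. Let $h^*$ maximize $\varphi$ over $H$.

**Proposition 4.2.** *Let $\delta\le\delta_0$ and $n\ge\delta^{-3/2}$. Outside an event whose probability is $O(\delta^a)$ for every $a$,*
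$$\varphi(h^*)-\varphi(h)\ge c\,\delta\Big(\frac{|h-h^*|}{\delta}\Big)^{1/\gamma}-C\Lambda^2\delta^{\alpha_\infty}\qquad\text{for all }h\in K.\tag{3}$$

## 5 Performance Bounds for Attacks

**Lower Bounds.** A *$(k,B)$-attack* knows $P$, the threat model and the law of $F$. In each of $k$ rounds it chooses points anywhere in $\mathbb R^n$, as a measurable function of earlier answers and an independent random seed. It receives the exact values of $f$ and $g$ at those points. It uses at most $B$ points in total and then outputs some $\widehat Q\in\mathcal B_\delta(P)$. Its *shortfall* is
$$\mathcal E=V(\delta)-\mathbf E_{\widehat Q}[J]\ge0.$$

For example, W-FGSM is a $(1,M)$-attack. W-PGD with $k$ steps is a $(k,kM)$-attack, whatever its step sizes and projection. Parallel restarts increase only $B$.

**Theorem 5.1.** *Under Assumption 4.1, for all $k,B\ge1$, every $(k,B)$-attack satisfies*
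$$\mathbb E\,\mathcal E\ \ge\ \frac{c\,\delta^{\alpha_k}}{B^2\Lambda^8}-C\Lambda^2\delta^{\alpha_\infty}.$$

The proof is in Appendix D. Informally, the exponents arise as follows. At distance $\rho$ from all past queries, the gradient has an unpredictable part of size $\sqrt\rho$. For $l_2$, this part moves the optimal perturbation by $\delta\rho^{1/2}$. For $l_\infty$, it flips a fraction $\sqrt\rho$ of the signs, and so moves the optimum by $\delta\rho^{1/4}$. In both cases, ignoring it costs $\delta\rho$. One round can therefore reduce the distance to the optimum only from $\rho$ to $\delta\rho^\gamma$.

**Matching Attacks.** Treat each image separately and start from $h_0=0$. In round $t$, query $x+h_{t-1}$ and set
$$h_t=-\delta y\,\frac{g(x+h_{t-1})}{|g(x+h_{t-1})|}\quad(l_2),\qquad h_t\in\arg\max_{h\in\{\pm\delta\}^n}\mathbb E[\varphi(h)\mid\mathcal F_t]\quad(l_\infty).\tag{4}$$
Here $\mathcal F_t$ is generated by the first $t$ answers for this image. The output moves $x$ to $x+h_k$, which is admissible for every $p$. The first rule is PGD with an infinite step size. The second is the greedy rule of Bayesian optimization.

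**Theorem 5.2.** *Under Assumption 4.1, for $1\le k\le1/\delta$, the $(k,kM)$-attack (4) satisfies $\mathbb E\,\mathcal E\le C\Lambda^2\delta^{\alpha_k}$.*

The proof is in Appendix E. Since $\delta^{\alpha_k-\alpha_\infty}=\exp(\Lambda\gamma^k/(1-\gamma))$, the two theorems give the following.

**Corollary 5.3.** *Fix $M$, $D$ and $p$, and let $\delta\to0$ with $n\ge\delta^{-2}$.*

*(i) For fixed $k$ and $kM\le B\le\Lambda^{O(1)}$, the optimal expected shortfall is $\delta^{\alpha_k}$ up to powers of $\Lambda$. For $kM\le B\le\delta^{-o(1)}$, it is $\delta^{\alpha_k+o(1)}$.*

*(ii) With $\Lambda^{O(1)}$ queries, $(1+o(1))\log_{1/\gamma}\log(1/\delta)$ rounds are necessary and sufficient to reach expected shortfall $\Lambda^{O(1)}\delta^{\alpha_\infty}$.*

In this regime the two remainders in (1) have different orders. Replacing the formula by W-PGD with any fixed number of steps makes the bias larger for small $\delta$.

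## 6 Limitations and future work

**Limitations.** Our networks are untrained and infinitely wide. The results concern the margin loss, and we make no claim about adversarial accuracy. In this model all images have nearly the same sensitivity, which is why the exponents do not depend on $p$. The $l_\infty$ rule in (4) uses few queries, but we give no efficient implementation of it.

**Future Work.** It would be useful to know whether a simple sign iteration attains the $l_\infty$ exponents, and how wide a finite network must be for Table 1 to apply. We have not optimized the powers of $\Lambda$ and $B$.

## Appendix A. Regularity of the Network

An event is *negligible* if its probability is at most $C_a\delta^a$ for every $a$, with $C_a$ depending only on $a,D,p$. Its complement then holds *with high probability* (w.h.p.). Statements about a single image assume only that $\delta$ is small and $n\ge\delta^{-3/2}$. Under Assumption 4.1, they therefore apply at all radii comparable to $\delta$.

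We use Gaussian concentration, Dudley's entropy bound and the following two standard facts.

- *Sudakov–Fernique inequality* (Adler and Taylor, 2007, Theorem 2.2.3). If two Gaussian processes have the same means, and each increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second.
- *Adaptive conditioning.* Given the answers to adaptively chosen queries, a Gaussian field has the same conditional law as if those query points had been fixed in advance. This follows by induction on the rounds.

Write $\Gamma(x,x')=\mathbb E\,g(x)g(x')^\top$.

**Lemma A.1.** *We have $\Gamma(x,x)=I$ and $\|\Gamma(x,x')-I\|_{\rm op}\le C\vartheta\le C|x-x'|$.*

*Proof.* Put $\psi=\kappa^{\circ D}$ and $s=\cos\vartheta$. Let $a,a'$ be the unit vectors along $\tilde x,\tilde x'$. For $\vartheta>0$, differentiating (2) shows that $\Gamma$ is the upper left $n\times n$ block of
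$$\psi'(s)I+\big(\psi(s)-s\psi'(s)\big)aa'^\top+\psi''(s)(a'-sa)(a-sa')^\top.$$
The last two vectors have Euclidean length $\sin\vartheta$. Also $\kappa'(s)=1-\vartheta/\pi$ and $\kappa''(s)=1/(\pi\sin\vartheta)$.

Let $\vartheta\le\pi/2$. Since $\kappa(1)=1$ and $\frac12\le\kappa'\le1$ on $[0,1]$, the angles $\arccos\kappa^{\circ d}(s)$ with $d\le D$ lie in $[c\vartheta,\vartheta]$. The chain rule gives $|1-\psi(s)|+|1-\psi'(s)|\le C\vartheta$ and $0\le\psi''(s)\le C/\vartheta$. This proves the bound. It also shows that $\Gamma$ extends continuously to the diagonal with value $I$, so $f$ is continuously differentiable in mean square. For $\vartheta>\pi/2$, use $\|\Gamma\|_{\rm op}\le1$, which follows from Cauchy–Schwarz. ∎

In particular,
$$\operatorname{Var}\langle g(x)-g(x'),u\rangle\le C|x-x'|\,|u|^2/n.\tag{5}$$

**Lemma A.2.** *The field $f$ has a $C^1$ version. Every moment of $\ell=\sup_x|g(x)|$ is bounded uniformly in $n$. W.h.p., $\ell\le C$ and*
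$$|g(x)-g(x')|\le C\sqrt{\Lambda\max(|x-x'|,\delta^{10})}\qquad\text{for all }x,x'.\tag{6}$$

*Proof.* Consider the process $\langle g(x),u\rangle$ with $|u|\le1$. By Lemma A.1, its canonical metric is at most $Cn^{-1/2}(\sqrt\vartheta+|u-u'|)$. Its index set is therefore covered by $(C/\epsilon)^{Cn}$ balls of radius $\epsilon/\sqrt n$.

Dudley's bound gives continuity and $\mathbb E\ell\le C$. It also bounds the expected supremum of $|g(x)-g(x')|$ over $\sqrt\vartheta\le\eta$ by $C\eta\sqrt{\log(C/\eta)}$. These suprema concentrate with variance parameters $1/n$ and $C\eta^2/n$. A union bound over dyadic $\eta\in[\delta^5,4]$ finishes the proof. ∎

Because of the moment bounds on $\ell$, negligible events contribute negligibly to the expectations below.

**Lemma A.3.** *Let $|x|\le2$ and $0<\rho\le1$. Suppose $z_1,\dots,z_B$ are all at distance at least $\rho$ from $x$. Then the conditional covariance of $g(x)$, given $f$ and $g$ at these points, is at least $c\rho B^{-1}I$.*

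*Proof.* The Taylor coefficients of $\kappa$ are nonnegative, and the linear one is $1/2$. Hence $\kappa^{\circ D}-2^{1-D}\kappa$ has nonnegative coefficients. In law, $F$ is therefore $2^{(1-D)/2}$ times a network of depth one, plus an independent field. Conditioning on that field can only decrease the covariance, so we may take $D=1$.

In this case $F(x)=\sqrt2\int(w\cdot\tilde x)^+\,W(dw)$, where $W$ is white noise for the standard Gaussian measure on $\mathbb R^{n+1}$. Fix a Euclidean unit vector $e\in\mathbb R^n\times\{0\}$. The component of $g(x)$ along $e$ has integrand $\chi$, and any linear combination of the observations has an integrand of the form $\chi'$, where
$$\chi(w)=\mathbf 1_{\{w\cdot\tilde x>0\}}\,w\cdot e,\qquad \chi'(w)=\textstyle\sum_b\mathbf 1_{\{w\cdot\tilde z_b>0\}}\,w\cdot e_b.$$
We must show that $\mathbb E_w(\chi-\chi')^2\ge c\rho/B$ for all choices of $e_b\in\mathbb R^{n+1}$.

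The angle $\vartheta_b$ between $\tilde x$ and $\tilde z_b$ satisfies $\sin\vartheta_b\ge c\rho$. Indeed, suppose $\tilde x$ is within Euclidean distance $\epsilon\le1/2$ of $s\tilde z_b$. The last coordinate gives $|1-s|\le\epsilon$, and then $|x-z_b|\le6\epsilon$.

Write $w=ta+w'$, where $a$ is the unit vector along $\tilde x$ and $w'\perp a$. Call $w'$ *good* if the segment $\{ta+w':|t|\le\eta\}$ meets none of the hyperplanes $\tilde z_b^\perp$. This fails with probability at most $\sum_b\eta/\sin\vartheta_b$, which is at most $1/12$ for $\eta=c\rho/B$.

On a good segment, $\chi'$ is affine in $t$. So $\chi-\chi'$ is affine on each half and jumps by $w'\cdot e$ at $t=0$. Any affine function $u$ satisfies $\int_0^\eta u^2\ge\eta u(0)^2/4$. Hence
$$\mathbb E_w(\chi-\chi')^2\ge c\eta\,\mathbb E\big[(w'\cdot e)^2\mathbf 1_{\rm good}\big].$$
The Gaussian variable $w'\cdot e$ has variance $1-(a\cdot e)^2\ge1/5$. By Cauchy–Schwarz, the last expectation is at least $1/10$. ∎

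We also need the increments of $f$. For $v=x'-x$, the identity $\Gamma(z,z)=I$ gives
$$|v|^2-n\operatorname{Var}\big(f(x')-f(x)\big)=\frac n2\int_0^1\!\!\int_0^1\operatorname{Var}\langle g(x+sv)-g(x+tv),v\rangle\,ds\,dt.\tag{7}$$
This quantity is always nonnegative. If $|x|,|x'|\le2$ and $|v|\le1$, it lies between $c|v|^3$ and $C|v|^3$, by (5) and Lemma A.3 with $B=1$.

## Appendix B. The Loss near its Maximum

From now on we center coordinates at the image, and $g(h)$ denotes the gradient of $\varphi$. By symmetry, the sign $y$ plays no role. This appendix uses only the conclusion of Lemma A.1 and its consequences (5) and Lemma A.2.

**Proof of Proposition 4.2 for $l_2$.** W.h.p. $|g(0)|\in[0.9,1.1]$, so (6) gives $|g|\in[1/2,2]$ on $K$. There is then no interior maximum. Thus $h^*$ maximizes $\varphi$ over $K$, and
$$g(h^*)=\lambda h^*/\delta\quad\text{for some }\lambda\in[1/2,2].\tag{8}$$
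Let $h\in K$ and $d=|h-h^*|$. Then $\langle g(h^*),h^*-h\rangle\ge\lambda d^2/(2\delta)$, with equality on $H$. By (6) and Young's inequality, the Taylor remainder at $h^*$ is at most
$$C\sqrt\Lambda\max(d,\delta^{10})^{3/2}\le d^2/(8\delta)+C\Lambda^2\delta^3.$$
This proves (3). It also gives the reverse bound
$$\varphi(h^*)-\varphi(h)\le2d^2/\delta+C\Lambda^2\delta^3\qquad(h\in H).\tag{9}$$
∎

**Proof of Proposition 4.2 for $l_\infty$.** Put $\tau=\Lambda\delta^{2/3}$ and $\mathcal T=\{2^i\tau:i\ge0\}$. For a vertex $h=\delta s$, define
$$X_j=s_jg_j(h),\qquad G=\tfrac1n\textstyle\sum_jX_j^-,\qquad N(t)=\tfrac1n\#\{j:|X_j|\le t\},$$
where $X^-=\max(-X,0)$. At each fixed vertex, the $X_j$ are independent standard normals.

*Step 1: counting small coordinates.* For a standard normal $\zeta$, splitting according to its sign gives
$$\mathbb Ee^{-\zeta^-/t}\le\tfrac{1+t}2,\qquad \mathbb Ee^{\mathbf 1\{|\zeta|\le t\}-\zeta^-/t}\le\tfrac{1+Ct}2,\qquad \mathbb Ee^{-\mathbf 1\{|\zeta|\le t\}-\zeta^-/\tau}\le\tfrac{1-ct+\tau}2,$$
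where the last bound requires $t\le1$. Take $n$-th powers and apply Markov's inequality. The first bound gives
$$\mathbb P(G\le t^2)\le2^{-n}e^{2tn}.\tag{10}$$
In the other two, the factor $2^{-n}$ pays for a union bound over the vertices. So w.h.p., for all vertices and all $t\in\mathcal T$,
$$N(t)\le Ct+G/t,\qquad\text{and}\qquad N(t)\ge ct-2\tau-G/\tau\ \text{ if }t\le1.\tag{11}$$
The failure probabilities at level $t$ are at most $e^{-tn}$ and $e^{-\tau n}$, respectively.

*Step 2: sparse perturbations.* We claim that the following holds w.h.p., with $\varepsilon=C\Lambda^{-1/4}$. For every $t\in\mathcal T$, every vertex $h$ with $G\le t^2$, every set $T$ of at most $tn$ coordinates, and all $u,v\in[-2,2]^n$ supported on $T$,
$$|\langle g(h+\delta v)-g(h),u\rangle|\le\varepsilon t^2.\tag{12}$$

Fix $t$ and $h$, and condition on $g(h)$. Since $|u|,|v|\le2\sqrt t$, Lemma A.1 bounds the conditional mean in absolute value by $C\delta t|g(h)|$. By (5), the conditional variance is at most $C\delta t^{3/2}/n$.

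By linearity, it suffices to take $u\in\{\pm2\}^T$. Restrict $v$ to a grid of mesh $\delta^{10}$. This leaves at most $e^{C\Lambda tn}$ triples $(T,u,v)$. Outside an event of conditional probability $e^{-3tn}$, all the corresponding variables differ from their means by at most
$$C(\Lambda\delta t^{5/2})^{1/2}\le C\Lambda^{-1/4}t^2.$$
By (10), the failure probability summed over the vertices is at most $e^{-tn}$. The sum of these bounds over $\mathcal T$ is negligible. On the event of Lemma A.2, the means are at most $C\delta t$ and the rounding errors are at most $C\sqrt\Lambda\delta^5$. Both are below $\Lambda^{-1/4}t^2$, which proves (12).

Integrating (12) along the segment gives
$$|\varphi(h+\delta v)-\varphi(h)-\delta\langle g(h),v\rangle|\le\varepsilon\delta t^2.\tag{13}$$

*Step 3: the best vertex.* Suppose $G>\tau^2$ at $h^*$. Choose $t\in\mathcal T$ with $t^2/4<G\le t^2$. By (11), the fraction of negative $X_j$ is at most $N(t)+G/t\le Ct$. Flip these coordinates and apply (13) at a level comparable to $t$. The value increases by at least $2\delta G-C\varepsilon\delta t^2>0$, which contradicts optimality. Using (11) again, we conclude that at $h^*$,
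$$G\le\tau^2,\qquad N(t)\le Ct\ \ (t\in\mathcal T),\qquad N(t)\ge ct\ \ (t\in\mathcal T\cap[C\tau,1]).\tag{14}$$

*Step 4: growth.* Write $h^*=\delta s$. On $K$, the function $|h-h^*|_1=\langle s,h^*-h\rangle$ is affine. For $\lambda\ge0$, let $h'=h^*+\delta v$ maximize $\varphi(h)+\lambda|h-h^*|_1$ over $K$. Let $T$ be the support of $v$, and put $\mu=\#T/n$. Let $t$ be the least element of $\mathcal T$ with $t\ge\mu$.

For $j\in T$, it is feasible to move $h'_j$ toward $h^*_j$. Optimality therefore gives $s_jg_j(h')\le\lambda$. Applying (12) with $u=s\mathbf 1_T$ yields
$$\tfrac1n\textstyle\sum_{j\in T}X_j\le\lambda\mu+\varepsilon t^2.$$
If $\mu\ge C\tau$, then (14) provides $t'\ge c\mu$ with $N(t')\le\mu/2$. The left side is then at least $t'\mu/2-2G\ge c\mu^2-2\tau^2$. Since $\varepsilon$ is small, in all cases
$$\mu\le C(\lambda+\tau).\tag{15}$$

Now $\langle g(h^*),v\rangle\le2G$ and $|v|_1\le2\mu$. By (13) and (15), the maximum that defines $h'$ is at most $\varphi(h^*)+C\delta(\lambda^2+\tau^2)$. Hence, for every $h\in K$,
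$$\varphi(h^*)-\varphi(h)\ge\lambda|h-h^*|_1-C\delta(\lambda^2+\tau^2).$$
Optimize over $\lambda$ and use $|h-h^*|_1\ge|h-h^*|^2/(2\delta)$. Since $\delta\tau^2=\Lambda^2\delta^{7/3}$, this gives (3). ∎

Taking $\lambda=0$ in (15) also shows that, w.h.p., every maximizer of $\varphi$ over the cube $K$ has at most $C\tau n$ coordinates different from $\pm\delta$.

## Appendix C. Bounds on the Remainder

This appendix proves Theorem 4.1. Let $\xi\sim N(0,I_n)$ be independent of $F$, and put $\upsilon=\mathbb E\|\xi\|_*$ and $\bar\upsilon=(\mathbb E\|\xi\|_*^q)^{1/q}$. Jensen's inequality, Gaussian concentration and a second-order expansion of $t\mapsto t^q$ give
$$\sqrt{2/\pi}\le\upsilon\le1,\qquad \upsilon\le\mathbb E\Upsilon\le(\mathbb E\Upsilon^q)^{1/q}=\bar\upsilon\le\upsilon+C/n.\tag{16}$$
Write $\Phi(r)=\max_{\|h\|\le r}\varphi(h)$. A subscript $i$ indicates the image.

**Step 1: comparison with a linear function.** By (7), the increments of $\varphi$ have variances at most those of $\langle\xi,\cdot\rangle$. The Sudakov–Fernique inequality gives $\mathbb E\Phi(\delta)\le\delta\upsilon$. This is the first claim of the theorem for $p=\infty$.

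For $p<\infty$ and any $\lambda>0$,
$$V(\delta)-V(0)\le\lambda\delta^p+\frac1M\sum_i\sup_h\big[\varphi_i(h)-\lambda\|h\|^p\big].\tag{17}$$
By the same inequality, each supremum has mean at most $\bar\upsilon^q/(q(p\lambda)^{q-1})$. Choosing $p\lambda=\bar\upsilon\delta^{1-p}$ gives $\mathbb E[V(\delta)-V(0)]\le\delta\bar\upsilon$.

**Step 2: interpolation.** We prove that
$$c\Lambda^{-2}\delta^{\alpha_\infty}\le\delta\upsilon-\mathbb E\Phi(\delta)\le C\Lambda\delta^{\alpha_\infty}.\tag{18}$$
Choose a $\delta^5$-dense set $\mathcal N\subset K$ with $\log\#\mathcal N\le C\Lambda n$, and weights $w\in[e^{-6\Lambda n},1]$, as follows.

- For $l_2$, take any such set and $w=1$.
- For $l_\infty$, take a product of grids in $[-\delta,\delta]$. Each grid contains $\pm\delta$ and has at most $3\delta^{-4}$ points. The weight $w(h)$ has a factor $\delta^6$ for each coordinate different from $\pm\delta$.

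For $b>0$ and $t\in[0,1]$, put
$$\varphi_t=\sqrt t\,\varphi+\sqrt{1-t}\,\langle\xi,\cdot\rangle,\qquad \Psi(t)=\frac1{nb}\,\mathbb E\log\sum_{h\in\mathcal N}w(h)e^{nb\varphi_t(h)}.$$
The gradient of $\varphi_t$ satisfies the conclusion of Lemma A.1. So Appendix B applies to $\varphi_t$, uniformly in $t$.

Given $\varphi_t$, draw $h,h'$ independently with probabilities proportional to $we^{nb\varphi_t}$. Let $[\cdot]_t$ average over the field and these draws. Put $\Delta_t(h,h')=n\operatorname{Var}(\varphi_t(h)-\varphi_t(h'))$, computed for fixed $h,h'$. Gaussian integration by parts and (7) give
$$-\Psi'(t)=\tfrac b4[\Delta_0-\Delta_1]_t\asymp b\,[|h-h'|^3]_t,\qquad [\varphi_t(h)]_t=\tfrac b2[\Delta_t]_t\asymp b\,[|h-h'|^2]_t,\tag{19}$$
where $\asymp$ means equality up to constant factors.

*Upper bound in (18).* Take $b=\delta^{-5}$ and $\rho=C'\Lambda\delta^{\alpha_\infty-1}$, with $C'$ large. As in Step 1, $[\varphi_t(h)]_t\le\mathbb E\max_K\varphi_t\le\delta$. By (19), pairs with $|h-h'|\le\rho$ contribute at most $C\rho\delta$ to $-\Psi'(t)$.

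Let $h^*$ now be the maximizer for $\varphi_t$. By (3), w.h.p. all points farther than $\rho/2$ from $h^*$ have value at most $\varphi_t(h^*)-2\delta^3$. Some point of $\mathcal N$ has value at least $\varphi_t(h^*)-C\delta^5$. The far points thus have total probability at most $e^{C\Lambda n-nb\delta^3}$, so the remaining pairs contribute negligibly.

Hence $\Psi(0)-\Psi(1)\le C\Lambda\delta^{\alpha_\infty}$. The bound follows, because $\Psi(0)\ge\delta\upsilon-\delta^5$ and $\Psi(1)\le\mathbb E\Phi(\delta)+C\Lambda/b$.

*Lower bound in (18).* Let $b\ge\delta^{-5/3}$ and $t\le1/2$. Jensen's inequality in $\varphi$ gives $\Psi(t)\ge\sqrt{1-t}\,(\delta\upsilon-\delta^5)\ge\delta/2$. Since $w\le1$ and the entropy of $h$ is at most $\log\#\mathcal N$,
$$[\varphi_t(h)]_t\ge\Psi(t)-C\Lambda/b\ge\delta/4.$$
By (19), $[|h-h'|^2]_t\ge c\delta/b$. Apply Jensen's inequality to the third moment, and note that $\Psi$ is nonincreasing on $[0,1]$. We obtain
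$$\Psi(0)-\Psi(1)\ge c\,\delta^{3/2}b^{-1/2}.$$

Put $\omega=1$ for $l_2$ and $\omega=\tau$ for $l_\infty$. We claim that
$$\Psi(0)\le\delta\upsilon+C\Lambda\omega/b,\qquad \Psi(1)\ge\mathbb E\Phi(\delta)-C\Lambda\omega/b-C\delta^5.$$
For $l_2$, both bounds follow from the size and density of $\mathcal N$. For $l_\infty$, the sum in $\Psi(0)$ factorizes, so
$$\Psi(0)-\delta\upsilon\le b^{-1}\mathbb E\log\big(1+e^{-2b\delta|\xi_1|}+3\delta^2\big)\le b^{-1}\big((b\delta)^{-1}+3\delta^2\big)\le C\tau/b.$$
For the second bound, round a maximizer over $K$ to the grid. By the last remark of Appendix B, the rounded point has weight at least $e^{-C\Lambda\tau n}$ w.h.p.

Combining these estimates,
$$\delta\upsilon-\mathbb E\Phi(\delta)\ge c\,\delta^{3/2}b^{-1/2}-C\Lambda\omega/b-C\delta^5.$$
Take $b=C'\Lambda^2\omega^2\delta^{-3}$ with $C'$ large. The right side is at least $c\delta^3/(\Lambda\omega)$, which proves (18).

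**Step 3: conclusion.** Let $V_\infty=V(0)+M^{-1}\sum_i\Phi_i(\delta)$ be the pointwise adversarial loss. It is at most $V(\delta)$, with equality for $p=\infty$. By Step 1, (16), (18) and $\delta/n\le\delta^3$,
$$\mathbb E|V(\delta)-V_\infty|\le C\Lambda\delta^{\alpha_\infty}.\tag{20}$$
Together with (16) and (18), this proves (i), and also (ii) for $p=\infty$.

Gaussian concentration shows that $V_\infty-V(0)$ and $\delta\Upsilon$ each differ from their means by at most $C\delta/\sqrt n$ in $L^1$. This proves (iii).

It remains to prove (ii) for $p<\infty$ and $n\ge\delta^{-5}$. Take $p\lambda=\upsilon\delta^{1-p}$, so that $\sup_r(\upsilon r-\lambda r^p)=\upsilon\delta/q$. W.h.p. $\Phi$ is $C$-Lipschitz. We can therefore fix a small constant $\eta$ such that $\Phi(r)-\lambda r^p\le\upsilon\delta/(2q)$ for all $r\notin[\eta\delta,\delta/\eta]$.

Inside this interval, $\Phi(r)$ concentrates with variance parameter $r^2/n\le C\delta^7$. Apply (18) on a grid of radii of mesh $\delta^4$. W.h.p. we get $\Phi(r)\le\upsilon r-c\Lambda^{-2}\delta^{\alpha_\infty}$ throughout the interval. On the exceptional event, the supremum in (17) is at most $C\ell^q\delta$. Hence (17) gives $\mathbb E[V(\delta)-V(0)]\le\delta\upsilon-c\Lambda^{-2}\delta^{\alpha_\infty}$, and (16) completes the proof. ∎

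## Appendix D. Lower Bounds for Attacks

Put $L=B\Lambda^4$. Let $\rho_0=1$ and $\rho_t=\delta\rho_{t-1}^\gamma$. For $t\ge1$ we have $\rho_t=\delta^{\alpha_t-1}$, and this sequence decreases to $\rho_\infty=\delta^{\alpha_\infty-1}$.

The next lemma limits the progress of a single round. Its proof conditions only on the attacker's information, never on the position of $h^*$.

**Lemma D.1.** *Let $\mathcal F$ be generated by the seed and the answers to at most $B$ adaptive queries, and let $z$ be $\mathcal F$-measurable. Suppose $L\Lambda^2\rho_\infty\le\rho\le1$, and put $d=\delta(\rho/L)^\gamma$. Then the following event is negligible: all the queries are at distance at least $\rho$ from $h^*$, and $|z-h^*|\le d$.*

*Proof.* Call a point *fresh* if its norm $|\cdot|$ is at most $2\delta$ and it is at distance at least $\rho/2$ from every query. Freshness is determined by $\mathcal F$. By Lemma A.3, the gradient at a fresh point has the conditional law of $m+\sigma\zeta$. Here $\sigma^2=c\rho/B\le1$, and $\zeta$ is a standard Gaussian vector independent of the random vector $m$.

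*The $l_2$ case.* The hypothesis gives $\Lambda\delta^2\le d\le\min(\delta,\rho/2)$. On the event in question, $z$ is therefore fresh. If (6) and (8) also hold, the distance from $g(z)$ to the subspace $\mathbb Rz$ is at most
$$C\sqrt{\Lambda d}+2d/\delta\le Cd/\delta\le C\Lambda^{-2}\sigma.$$
Condition on $\mathcal F$ and $m$. The projection of $\zeta$ onto $z^\perp$ must then lie in a prescribed Euclidean ball of radius $C\Lambda^{-2}\sqrt n$. A volume bound shows that this has probability at most $e^{-n}$.

*The $l_\infty$ case.* Put $\mu=(d/\delta)^2=\sqrt{\rho/L}$. Then $\tau\le\mu\le\Lambda^{-2}$ and $\sigma\ge c\Lambda^2\mu$. A vertex within distance $d$ of $z$ differs from $\delta\operatorname{sgn}z$ in at most $\mu n$ coordinates, with the convention $\operatorname{sgn}0=1$. So there are at most $e^{C\Lambda\mu n}$ such vertices.

Let $t$ be the largest element of $\mathcal T$ not exceeding $\sigma/(2\sqrt\Lambda)$. Then $c\Lambda^{3/2}\mu\le t\le1$. By (14), w.h.p. the vertex $h^*$ satisfies
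$$G\le\tau^2\quad\text{and}\quad N(t)\ge ct.\tag{21}$$
We show that a given fresh vertex satisfies (21) with conditional probability at most $e^{-ctn}$. Since $t\ge c\Lambda^{3/2}\mu$, a union bound over the vertices near $z$ then proves the lemma.

Condition on $\mathcal F$ and $m$. The $X_j$ are then independent normals with variance $\sigma^2$. Let $X\sim N(\beta,\sigma^2)$ with arbitrary mean $\beta$, and put $p_1=\mathbb P(|X|\le t)$ and $p_2=\mathbb P(X<-t)$.

- If $\beta\le\sigma^2/t$, then for $|u|\le t$ the density at $u-2t$ is at least $e^{-6}$ times the density at $u$. Hence $p_1\le e^6p_2$.
- If $\beta>\sigma^2/t$, then $p_1\le\exp(-(2\sqrt\Lambda-1)^2/2)\le\delta$.

In both cases, for a small absolute constant $a>0$,
$$\mathbb E\,e^{a\mathbf 1\{|X|\le t\}-X^-/t}\le1+(e^a-1)p_1-(1-e^{-1})p_2\le1+\delta.$$
By Markov's inequality, (21) has probability at most $\exp\big(n(\delta-act+\tau^2/t)\big)$. Since $t\ge c\Lambda^{3/2}\tau$, this is at most $e^{-ctn}$ for a smaller $c$. ∎

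**Proof of Theorem 5.1.** At most $B$ rounds contain a query, and $\delta^{\alpha_k}$ decreases in $k$. We may therefore assume $k\le B$.

Enlarge the seed so that the attack also draws a uniform image index $I$ and a perturbation $\hat h$ from an admissible representation of $\widehat Q$. Then $\mathbb E\,\mathbf E_{\widehat Q}[J]=\mathbb E[V(0)+\varphi_I(\hat h)]$. The index $I$ is independent of $F$, so statements about a single image apply to image $I$.

*One image and one radius.* We claim that w.h.p.
$$\|\hat h\|\le\delta\quad\Longrightarrow\quad\Phi_I(\delta)-\varphi_I(\hat h)\ge c\,\delta^{\alpha_k}L^{-2}-C\Lambda^2\delta^{\alpha_\infty}.\tag{22}$$
The proof uses no constraint on $\hat h$. We may assume $\rho_k\ge L^2\Lambda^2\rho_\infty$, since otherwise the right side is negative for $c\le1\le C$. In particular, $B\le1/\delta$.

Let $d_0=1$ and $d_t=\delta(d_{t-1}/L)^\gamma$. This sequence decreases, and $d_t\ge\rho_t/L$ by induction. Regard $\hat h$ as the only point of round $k+1$. For each $t\le k+1$, apply Lemma D.1 with $\rho=d_{t-1}$ to each point of round $t$. This discards at most $(k+1)B$ negligible events.

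Outside these events, induction on $t$ shows that all points of rounds $1,\dots,t$ are farther than $d_t$ from $h^*$. Thus $|\hat h-h^*|>d_{k+1}$. By (3), the left side of the inequality in (22) is at least $c\delta d_k/L-C\Lambda^2\delta^{\alpha_\infty}$. This proves (22). For $p=\infty$, taking expectations proves the theorem.

*Finite $p$.* Put $r=\|\hat h\|$, so that $\mathbb Er^p\le\delta^p$. Replacing each perturbation by the best one of no larger norm preserves admissibility. Hence
$$\mathbb E\,\mathcal E\ge\mathbb E[\Phi_I(r)-\varphi_I(\hat h)],\tag{23}$$
and the integrand is nonnegative.

We may assume $\mathbb E\,\mathcal E\le\delta/4$. Then $\mathbb E\varphi_I(\hat h)\ge\delta/4$ by (18). For $\eta\in(0,1)$, put $\pi_\eta=\mathbb P(\eta\delta\le r\le\delta/\eta)$. Hölder's and Markov's inequalities give
$$\mathbb E\varphi_I(\hat h)\le\mathbb E[\ell r]\le C\eta\delta+C\delta(\pi_\eta+\eta^p)^{1/(2q)}.$$
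So $\pi_\eta\ge c$ for a sufficiently small constant $\eta$.

Apply (22) at every radius of a grid of mesh $\delta^4$ covering $[\eta\delta,\delta/\eta]$, and round $r$ up to this grid. W.h.p. the rounding changes $\Phi_I$ by at most $C\delta^4$. With probability at least $c/2$, the integrand in (23) therefore obeys the bound in (22), with different constants. ∎

## Appendix E. Analysis of the Matching Attacks

**Proof of Theorem 5.2.** By (20), it suffices to show for each image that w.h.p. $\Phi(\delta)-\varphi(h_k)\le C\Lambda^2\delta\rho_k$. By (3), $\Phi(\delta)\le\varphi(h^*)+C\Lambda^2\delta\rho_\infty$. So we only need to bound $\varphi(h^*)-\varphi(h_k)$. We use the sequence $\rho_t$ from Appendix D.

*The $l_2$ case.* Put $d_t=|h_t-h^*|$, so that $d_0=\delta=\rho_1$. By (8), $h^*$ is a fixed point of the iteration (4). By (6),
$$d_t\le2\delta\,\frac{|g(h_{t-1})-g(h^*)|}{|g(h^*)|}\le C\delta\sqrt{\Lambda\max(d_{t-1},\delta^{10})}.$$
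Induction gives $d_t\le C'\Lambda\rho_{t+1}$, with $C'$ independent of $t$. Since $\rho_{k+1}^2=\delta^2\rho_k$, the claim follows from (9).

*The $l_\infty$ case.* Put $d_t=\max(|h_t-h^*|,\delta^{4/3})$, so that again $d_0=\rho_1$. Fix $t\ge1$ and let $Z=\varphi-\mathbb E[\varphi\mid\mathcal F_t]$.

For $d\ge\delta^{4/3}$, at most $\exp(C\Lambda nd^2/\delta^2)$ vertices lie within distance $d$ of $h_t$. Let $h$ be one of them. The quantity $\langle g(h_{t-1}),h-h_t\rangle$ is known given $\mathcal F_t$. Subtract it from $\varphi(h)-\varphi(h_t)$ and integrate (5) along the segment. This gives
$$\operatorname{Var}\big(Z(h)-Z(h_t)\mid\mathcal F_t\big)\le C\,(d+|h_t-h_{t-1}|)\,d^2/n.$$
Take a union bound over these vertices, over dyadic $d$ and over $t\le k$. W.h.p., for all of them at once,
$$Z(h)-Z(h_t)\le C\sqrt\Lambda\,(d+|h_t-h_{t-1}|)^{1/2}d^2/\delta.$$

Apply this with $h=h^*$, using $|h_t-h_{t-1}|\le d_t+d_{t-1}$. Since $h_t$ maximizes the conditional mean over the vertices,
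$$\varphi(h^*)-\varphi(h_t)\le Z(h^*)-Z(h_t)\le C\sqrt\Lambda\,(d_t+d_{t-1})^{1/2}d_t^2/\delta.\tag{24}$$
By (3), the left side is at least $cd_t^4/\delta^3-C\Lambda^2\delta^{7/3}$. Considering the cases $d_t\ge d_{t-1}$ and $d_t<d_{t-1}$ separately, we obtain
$$d_t\le C\max\big\{\sqrt\Lambda\,\delta^{4/3},\ \Lambda^{1/4}\delta\,d_{t-1}^{1/4}\big\}.$$
Induction gives $d_t\le C'\sqrt\Lambda\,\rho_{t+1}$, with $C'$ independent of $t$. Substitute this into (24) with $t=k$, and use $\rho_{k+1}^2=\delta^2\rho_k^{1/2}$. We get
$$\varphi(h^*)-\varphi(h_k)\le C\Lambda^2\delta\rho_k=C\Lambda^2\delta^{\alpha_k}.\qquad∎$$
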